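# What Block-Diagonal Nyström Approximation Can Achieve

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble Nyström method divides $m=rt$ sampled columns among $t$ experts, and thereby approximates a kernel matrix by $CMC^T$ with a block-diagonal core $M$. Its limited accuracy has been attributed to this structure. In this paper, we ask how accurate the *best* block-diagonal core is, and determine the worst-case answer up to logarithmic factors. For every $r\ge2$, it is as accurate as a dense core on $rt^{1/2}$ columns in the Frobenius norm, on $rt^{2/5}$ columns in the spectral norm, and on $rt^{2p/(5p-2)}$ columns in the Schatten $p$-norm, $p\ge 2$. The upper bound is attained by a convex fit that reads only the sampled $m\times m$ submatrix. The lower bound holds for every choice of distinct columns and every core with $r$ nonzeros per row. In contrast, neither mixture weights nor positive semidefinite blocks improve on the worst-case rate of a single expert.

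## 1. Introduction

Kernel matrices are often too large to store or factorize. The Nyström method (Williams & Seeger, 2001) replaces such a matrix by $CW^+C^T$, where $C$ holds $m$ sampled columns and $W$ is the corresponding principal submatrix. The ensemble method (Kumar et al., 2010) instead gives $r$ columns to each of $t$ experts and combines their approximations linearly.

Li et al. (2010) observed that this amounts to replacing $W^+$ by a block-diagonal matrix. They argued that the replacement is rarely adequate, whatever the weights, because $W$ is rarely block diagonal. This led them to keep a dense core and compute it by a randomized SVD.

Their argument leaves a question open. The core need not resemble $W^+$, since only the product $CMC^T$ has to be accurate. Is the ensemble limited by its block structure, or by what it puts in the blocks? How many columns is a block-diagonal core worth?

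We show that both limitations exist, and measure each. Changing the contents of the blocks reduces the worst-case spectral error of the ensemble by a factor $t^{2/5}$, and the Frobenius error by $t^{1/4}$. No block-diagonal core does better. All of these statements are up to logarithmic factors.

Section 2 reviews earlier work. Section 3 gives the algorithm and its error bounds, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendices.

**Notations** The matrix $G\in\mathbb R^{n\times n}$ is positive semidefinite (psd) and scaled so that $\max_iG_{ii}\le1$. Its best rank-$k$ approximation is $G_k$. We write $\|\cdot\|_{(p)}$ for the $\ell_p$ norm of the singular values, $\|\cdot\|_F=\|\cdot\|_{(2)}$ and $\|\cdot\|=\|\cdot\|_{(\infty)}$. Throughout, $r\ge2$, $m=rt\le n$, $n\ge 8$, $2\le p\le\infty$, and
$$\ell=\lceil\log_2n\rceil,\qquad \theta=1-1/p,\qquad K=t^{2p/(5p-2)},\quad\text{so that } K^{3/2+\theta}=t .$$
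The letter $c$ denotes positive absolute constants. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le c\,\ell^{c}\,b$.

## 2. Related Works

### 2.1. Nyström Method

With $m$ uniform columns, $CW^+C^T$ has spectral error $\tilde O(n/m)$. This follows from ridge leverage analyses (Alaoui & Mahoney, 2015; Musco & Musco, 2017). The error is psd with trace at most $n$, so its Schatten norm is $\tilde O(nm^{-\theta})$. We use this rate to convert an error into a number of columns. Dense cores can also be fitted by regression, on all of $G$ (Wang & Zhang, 2013) or on a submatrix (Wang et al., 2016).

### 2.2. Ensemble Nyström Algorithm

Write $C=[C_1,\dots,C_t]$, and let $W_s$ be the $s$th diagonal block of $W$. The ensemble uses the core
$$M=\operatorname{diag}(\mu_1W_{1,k}^+,\dots,\mu_tW_{t,k}^+),\tag{1}$$
where $W_{s,k}$ is a best rank-$k$ approximation of $W_s$. In the bounds of Kumar et al. (2010), more experts reduce the deviation term, but the leading additive term in the spectral norm remains $n/\sqrt r$. Wang & Zhang (2013) prove Frobenius and nuclear norm lower bounds for the ensemble. Hamm et al. (2023) choose the columns adaptively and keep the form (1). Garg & Dereziński (2025) show that averaging small Nyström approximations gives good preconditioners for a regularized $G$. We know of no earlier analysis in which the blocks are unrestricted.

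### 2.3. Randomized Residual Correction

Our upper bound uses the golfing scheme of Gross (2011), which repeatedly estimates a residual from fresh samples. Following Chen (2015), we track row norms along with the spectral norm. Here the matrix need not have low rank, only part of the residual can be corrected, and the largest row norm is too crude to give the exponent $2/5$. We replace it by a family of matrix-valued averages of the row norms.

## 3. Algorithm

### 3.1. Fitting the Blocks Jointly

Let $\mathcal B$ be the space of symmetric block-diagonal matrices with $t$ blocks of order $r$. Fitting $WMW$ to $W$ would test the approximation on the sampled rows only. Algorithm 1 adds a small ridge term, which accounts for the other rows.

**Algorithm 1** Block-diagonal Nyström approximation.

*Input:* $G$, block size $r$, number of blocks $t$, norm index $p$.

1. $C\leftarrow m=rt$ columns of $G$, drawn independently and uniformly.
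2. $W\leftarrow$ the corresponding $m\times m$ submatrix.
3. $V\leftarrow(W^2+\eta W)^{1/2}$, where $\eta=8\ell$.
4. $M\leftarrow\arg\min_{M\in\mathcal B}\|W-VMV\|_{(p)}$.
5. Return $\hat G=CMC^T$.

Step 4 is a least-squares problem for $p=2$ and a semidefinite program for $p=\infty$. Its size does not depend on $n$.

### 3.2. Error Analysis

#### 3.2.1. Spectral and Schatten Norms

Our main upper bound is the following.

**Theorem 1.** *For every $G$, with probability at least $1-n^{-2}$, the output of Algorithm 1 satisfies*
$$\|G-\hat G\|_{(p)}\lesssim \frac{n}{\left(r\,t^{2p/(5p-2)}\right)^{1-1/p}} .$$
*In particular, $p=\infty$ gives $\|G-\hat G\|\lesssim n/(rt^{2/5})$.*

If $m^2\le n$, the sample has no repetition with probability at least $1/2$. The theorem then also holds without replacement, with twice the failure probability.

The condition $r\ge2$ is necessary. If $G$ consists of $n/2$ copies of each index of $\left[\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right]$, every diagonal core has error at least $cn$, because the inverse of this $2\times2$ matrix is not diagonal.

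The exponent comes from balancing two errors. Measured in units of $n/r$, discarding the eigenvalues below $1/K$ costs $1/K$ in the spectral norm. Estimating the others from the blocks leaves noise of size $\sqrt{K^3/t}$. Further blocks remove the noise between pairs of eigenspaces whose eigenvalues have product above roughly $1/t$. What remains costs $K^{3/2}/t$, and the two costs agree at $K=t^{2/5}$.

#### 3.2.2. Frobenius Norm

The same construction shows that the best core benefits from spectral decay.

**Theorem 2.** *Let $t\ge6\ell^2$. For every $G$ and $k$, with probability at least $1-n^{-2}$,*
$$\min_{M\in\mathcal B}\|G-CMC^T\|_F\le\|G-G_k\|_F+\tilde O\!\left(\frac{n\sqrt k}{r\sqrt t}\right).$$

## 4. Lower Bounds

Theorem 1 cannot be improved by choosing the columns well, by reading all of $G$, or by using another pattern with the same number of nonzeros per row.

**Theorem 3.** *Let $n\ge c\ell m$. For each $p$ there is a $G$ such that, for every $C$ made of at most $m$ distinct columns and every $M$ with at most $r$ nonzeros per row,*
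$$\|G-CMC^T\|_{(p)}\ge \frac{c'\,n}{\left(\ell\, r\,t^{2p/(5p-2)}\right)^{1-1/p}},$$
*where $c'>0$ is an absolute constant.*

This also covers independent sampling when $n\ge c\ell^2m$. The probability that some index is drawn $\ell$ times is at most $n(m/n)^\ell\le n^{-2}$. Otherwise, merge the repeated columns and apply the theorem with $\ell r$ in place of $r$.

The next result shows that the usual cores cannot give the gain in Theorem 1.

**Proposition 1.** *Let $n\ge c\ell r$. In each of the following cases there is a $G$ for which $\|G-CMC^T\|_{(p)}\gtrsim nr^{-\theta}$:*

1. *for all choices of columns and all psd $M\in\mathcal B$;*
2. *with probability at least $1-n^{-2}$ over independent uniform columns, for all cores (1), with any $k$ and any real weights.*

*Table 1.* Worst-case errors, up to powers of $\log n$, for $n\ge c\ell^2m$.

| Core | Frobenius | Spectral |
|---|---|---|
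| One expert | $n/r^{1/2}$ | $n/r$ |
| Ensemble, best real weights | $n/r^{1/2}$ | $n/r$ |
| Best psd block-diagonal | $n/r^{1/2}$ | $n/r$ |
| **Best block-diagonal, and Algorithm 1** | $n/(r^{1/2}t^{1/4})$ | $n/(rt^{2/5})$ |
| Dense | $n/(rt)^{1/2}$ | $n/(rt)$ |

## 5. Conclusion

We determined the worst-case accuracy of block-diagonal Nyström approximation in every Schatten norm from Frobenius to spectral. The structure allows a polynomial improvement over the ensemble method, and this improvement requires indefinite blocks.

The results also quantify the preference of Li et al. (2010) for dense cores. A dense core with the same number $tr^2$ of entries has the same Frobenius rate, and its spectral rate is better by $t^{1/10}$.

Algorithm 1 is not offered as a speedup, since solving step 4 directly costs more than inverting $W$. We have not optimized the logarithmic factors, and our upper bounds do not cover sampling without replacement when $m>\sqrt n$.

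## A. Existing Results

All matrices in this section have order at most $n$.

**Proposition 2.** (Tropp, 2012) *Let $S$ be a sum of independent psd matrices of norm at most 1. Each of the inequalities $S\preceq2\,\mathbb ES+uI$ and $\mathbb ES\preceq2S+2uI$ fails with probability at most $ne^{-u}$.*

This is Markov's inequality applied to the Chernoff estimate $\mathbb E\operatorname{Tr}\exp(\lambda S-(e^\lambda-1)\mathbb ES)\le n$ at $\lambda=\pm1$. In particular, if $\|\mathbb ES\|\le c$, the maximum of $\|S\|$ over at most $n$ copies has every fixed moment $\lesssim1$.

**Proposition 3.** (Chen et al., 2012, Theorem A.1; Tropp, 2015) *For independent matrices $Z_s$,*
$$\mathbb E\Big\|\sum_s(Z_s-\mathbb EZ_s)\Big\|^2\lesssim\Big\|\sum_s\mathbb EZ_sZ_s^T\Big\|+\Big\|\sum_s\mathbb EZ_s^TZ_s\Big\|+\mathbb E\max_s\|Z_s\|^2 .$$
*If they are psd, then $\mathbb E\|\sum_sZ_s\|\lesssim\|\sum_s\mathbb EZ_s\|+\mathbb E\max_s\|Z_s\|$.*

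**Proposition 4.** (Ledoux & Talagrand, 1991) *Let $\epsilon_s$ be independent random signs. For independent $Z_s$ and any seminorm, $\mathbb E|\sum_s(Z_s-\mathbb EZ_s)|^2\le4\,\mathbb E|\sum_s\epsilon_sZ_s|^2$. For fixed Euclidean vectors and $q\ge1$, $(\mathbb E\|\sum_s\epsilon_sv_s\|^{2q})^{1/q}\le2q\sum_s\|v_s\|^2$.*

**Proposition 5.** (Dasgupta & Gupta, 2003; Baraniuk et al., 2008) *Let $\Pi$ be a uniformly random orthogonal projector of rank $d$ in $\mathbb R^D$, $D\le n$. For a fixed unit vector $v$ and $0<\varepsilon<1$, the inequality*
$$\left|\tfrac Dd\|\Pi v\|^2-1\right|\le\varepsilon\tag{2}$$
*fails with probability at most $2e^{-d\varepsilon^2/12}$. If $d\ge c\ell s$, then with probability at least $0.99$ it holds with $\varepsilon=1/4$ for all $s$-sparse unit vectors.*

We fix an integer $\kappa=c\ell\ge100\ell$ such that $d\ge\kappa s$ suffices here.

## B. Preliminaries

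Write $G=X^TX$, where $X$ has full row rank and columns $x_a$ with $\|x_a\|\le1$. Let $\mathbb E_a$ denote the average over $a\in\{1,\dots,n\}$, and put $\Sigma=\mathbb E_ax_ax_a^T$. Then $\Sigma\succ0$ and $\operatorname{Tr}\Sigma\le1$. By Proposition 2, a sum $S$ of $j$ independent samples of $x_ax_a^T$ satisfies
$$S\preceq2j\Sigma+\eta I,\qquad j\Sigma\preceq2S+\eta I\tag{3}$$
with probability at least $1-2n^{-4}$.

For psd $S$, define $|R|_S=\|S^{1/2}RS^{1/2}\|_{(p)}$. Let $H$ hold the sampled columns of $X$. Then $C=X^TH$, $W=H^TH$, and
$$\|G-CMC^T\|_{(p)}=n\,|I-HMH^T|_\Sigma .\tag{4}$$

Call $R$ *attainable* if $R=HMH^T$ for a block-diagonal $M$. If the ranges of $L$ and $L'$ lie in the span of one block of $H$, then $LYL'^T$ is attainable for every $Y$. Sums of attainable matrices are attainable. We may ignore symmetry, since replacing $R$ by $(R+R^T)/2$ does not increase its distance to a symmetric matrix.

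**Lemma 1.** *Let $J$ be an orthogonal projector.*

1. *If $S\preceq\alpha S'$, then $|R|_S\le\alpha|R|_{S'}$.*
2. *$|JRJ|_S=|R|_{JSJ}$.*
3. *$|J|_S\le(\operatorname{Tr}S)^{1/p}\|JSJ\|^\theta$.*
4. *$\|R\|_{(p)}\le\|R\|_F^{2/p}\|R\|^{1-2/p}$.*

*Proof.* For property 1, write $S^{1/2}=\sqrt\alpha\,OS'^{1/2}$ with $\|O\|\le1$. Property 2 follows from the polar decomposition of $S^{1/2}J$. The others are Hölder's inequality for singular values. □

## C. Proofs of the Results in Section 3.2

### C.1. One Block

Let $h=\max\{1,\lfloor r/(4\eta)\rfloor\}$, so that $h\le r\lesssim h$, and put $F=h\Sigma$. Let $\Pi$ be the spectral projector of $F$ for the eigenvalues above 1. Define
$$P=I-\Pi,\qquad f=PF,\qquad w=P+\Pi F .$$
Then $\operatorname{rank}\Pi\le h$, $f\preceq I$, $w\succeq I$ and $w\succeq F$.

We first spend part of each block on eliminating the large eigenvalues. Suppose $r\ge4\eta$. Let $A$ be $h/g$ times the sum of $xx^T$ over the first $g=\lceil r/2\rceil$ samples of the block, and call the block *good* if this sum satisfies (3). As $g\ge2\eta h$, a good block has $A\preceq2F+I/2$ and $F\preceq2A+I/2$. Hence $PAP\preceq3I$ and $\Pi F\preceq4\Pi A\Pi$. Set
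$$T=P-PA\Pi(\Pi A\Pi)^+$$
on a good block, and $T=P$ otherwise. On a good block, $I-T=A\Pi(\Pi A\Pi)^+$ has range in the span of the block.

If $r<4\eta$, then $h=1$ and $\Pi=0$. We set $g=0$, $A=0$, $T=I$, and call every block good.

In all cases $\mathbb EA\preceq F$, and
$$PT=T,\qquad TP=P,\qquad T\Pi FT^T\preceq4PAP,\qquad TwT^T\preceq13I .\tag{5}$$
The third relation uses the Schur complement inequality $PA\Pi(\Pi A\Pi)^+\Pi AP\preceq PAP$. The fourth follows from $TwT^T=P+T\Pi FT^T$.

Since $g+2h\le r$, we can take $B$ and $B'$ to be the sums of $xx^T$ over two further groups of $h$ samples. Define
$$L=TBP,\qquad L'=TB'P,\qquad\beta=1+\|w^{-1/2}(B+B')w^{-1/2}\| .$$
On a good block, the ranges of $L$ and $L'$ lie in the span of the block. By Proposition 2, the maximum of $\beta$ over the blocks has every fixed moment $\lesssim1$.

For a matrix $Y=PYP$, put
$$\rho_Y(a)=x_a^TYfY^Tx_a,\qquad\Theta(a)=h\,\mathbb E[Tx_ax_a^TT^T].$$
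By (5),
$$\operatorname{Tr}\Theta(a)\le13h,\qquad\mathbb E_a\Theta(a)=f+\mathbb E[T\Pi FT^T]\preceq5f .\tag{6}$$

**Lemma 2.** *For fixed $Y=PYP$, the matrix $Z=LYL'^T$ satisfies $\mathbb EZ=fYf$, $\|Z\|\le16\beta^2\|Y\|$, and*
$$ZZ^T\preceq128\,\beta^4\|Y\|^2\,P(A+B)P,\tag{7}$$
$$\mathbb EZZ^T\preceq14\left(fYfY^Tf+\mathbb E_a[\rho_Y(a)\Theta(a)]\right).\tag{8}$$

*Proof.* Given $T$, the matrices $L$ and $L'$ are independent with mean $TFP=f$. By (5), both have norm at most $4\beta$. This gives the first two claims.

From $B\preceq\beta w$ we get $BPB\preceq\beta B$ and $\Pi B\Pi\preceq\beta\Pi F$. Writing $T=P+T\Pi$,
$$LL^T\preceq\beta\,TBT^T\preceq2\beta\left(PBP+T\Pi B\Pi T^T\right)\preceq8\beta^2P(A+B)P,$$
which gives (7).

For any fixed psd $S$, expanding the sum that defines $B$ gives
$$\mathbb E[BSB]\preceq FSF+h\,\mathbb E_a[(x_a^TSx_a)\,x_ax_a^T].$$
With $S=T^TT$ this yields $\mathbb E[L'^TL'\mid T]\preceq f^2+13f\preceq14f$. Thus $\mathbb EZZ^T\preceq14\,\mathbb E[LYfY^TL^T]$. A second application, with $S=YfY^T$, gives (8). □

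### C.2. One Round of Correction

A *test* is a deterministic family of psd matrices $\psi(a)$, of the same order as $\Sigma$, such that
$$\psi(a)\preceq hI\ \text{ for all } a,\qquad\mathbb E_a\psi(a)\preceq I .$$
Both $\psi\equiv I$ and $\Theta/13$ are tests. For a random matrix $Y=PYP$, define
$$\tau(Y)^2=\sup_\psi\mathbb E\big\|\mathbb E_a[\rho_Y(a)\psi(a)]\big\|,$$
$$\nu(Y)^2=\frac{\mathbb E\|Y\|^2}{t^2}+\frac{\mathbb E\|f^{1/2}Yf^{1/2}\|^2+\tau(Y)^2+\tau(Y^T)^2}{t}.$$
These are seminorms, because
$$\big\|\mathbb E_a[\rho_Y(a)\psi(a)]\big\|=\max_{\|v\|=1}\mathbb E_a\big[v^T\psi(a)v\,\|f^{1/2}Y^Tx_a\|^2\big].$$

Assume $t\ge6\ell^2$. A *batch* is a set of $b=\lfloor t/(6\ell^2)\rfloor$ blocks, so $t\lesssim b$.

**Lemma 3.** *Let $Y=PYP$ be independent of a batch, and let $N=fYf-\frac1b\sum_sL_sYL_s'^T$, summed over the batch. Then*
$$\mathbb E\|N\|^2\lesssim\nu(Y)^2,\qquad\mathbb E\|N\|_F^2\lesssim t^{-1}\mathbb E\|f^{1/2}Yf^{1/2}\|_F^2\le h\,\nu(Y)^2 .\tag{9}$$
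*Moreover, let $\psi$ be a test, and let $\xi_a$ be fixed vectors with $\xi_a^Tf\xi_a\le2$ and $h\,\mathbb E_a\xi_a\xi_a^T\preceq2I$. Then*
$$\mathbb E\big\|\mathbb E_a\big[\|N^T\xi_a\|^2\psi(a)\big]\big\|\lesssim\nu(Y)^2,\tag{10}$$
*and the same holds with $N$ in place of $N^T$.*

*Proof.* We condition on $Y$ and average over it at the end. None of the tests used below depends on $Y$. Put $Z_s=L_sYL_s'^T$. Transposition replaces $Y$ by $Y^T$ and exchanges $L_s$ with $L_s'$, so every estimate has a transposed version. Note also that
$$fYfY^Tf\preceq\|f^{1/2}Yf^{1/2}\|^2f .\tag{11}$$

The spectral bound in (9) follows from Proposition 3, Lemma 2, (11) and the test $\Theta/13$. For the Frobenius bound, $\mathbb E\|N\|_F^2\le b^{-1}\operatorname{Tr}\mathbb EZZ^T$. Now use (6), (8), the identity $h\,\mathbb E_a\rho_Y(a)=\|f^{1/2}Yf^{1/2}\|_F^2$ and the test $\psi\equiv I$.

For (10), define the order-preserving linear map $\Psi(S)=\mathbb E_a[(\xi_a^TS\xi_a)\psi(a)]$. The assumptions give
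$$\Psi(f)\preceq2I,\qquad\|\Psi(S)\|\le2\operatorname{Tr}S\quad\text{for psd }S.\tag{12}$$
We must bound $\mathbb E\|\Psi(NN^T)\|$. As $\|\Psi(NN^T)\|$ is a squared seminorm of $N$, Proposition 4 lets us replace $N$ by $\tilde N/b$, where $\tilde N=\sum_s\epsilon_sZ_s$. We have
$$\Psi(\tilde N\tilde N^T)\preceq\chi\sum_s\Psi(Z_sZ_s^T),\qquad\chi=\max_a\frac{\|\tilde N^T\xi_a\|^2}{\sum_s\|Z_s^T\xi_a\|^2},$$
with $0/0=0$. Proposition 4 with $q=\ell$ gives $\mathbb E_\epsilon\chi\le2\ell n^{1/\ell}\le4\ell$. Hence, by the psd case of Proposition 3,
$$\mathbb E\|\Psi(NN^T)\|\lesssim\frac1t\|\Psi(\mathbb EZZ^T)\|+\frac1{t^2}\,\mathbb E\max_s\|\Psi(Z_sZ_s^T)\| .\tag{13}$$

By (6) and (12), $\psi'(a)=\Psi(\Theta(a))/26$ is again a test. By (8) and (11),
$$\|\Psi(\mathbb EZZ^T)\|\le c\,\|f^{1/2}Yf^{1/2}\|^2+c\,\big\|\mathbb E_a[\rho_Y(a)\psi'(a)]\big\| .$$
By (12), $\Psi(P(A+B)P)$ is a sum of independent psd matrices of norm at most 2, and its mean is at most $4I$. So (7), Proposition 2 and the Cauchy–Schwarz inequality give $\mathbb E\max_s\|\Psi(Z_sZ_s^T)\|\lesssim\|Y\|^2$. Substituting both bounds in (13) proves (10). □

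We now choose the part of $N$ to correct. For $\delta=1,\frac12,\frac14,\dots$, let $P_\delta$ be the spectral projector of $f$ for $(\delta/2,\delta]$, so that $\sum_\delta P_\delta=P$. For $\gamma=\Gamma/t$ with $\Gamma\ge1$, and for $N=PNP$, define
$$\mathcal S(N)=\sum_{\delta\delta'\ge\gamma}f^+P_\delta NP_{\delta'}f^+,\qquad\mathcal U(N)=N-f\,\mathcal S(N)f .$$
Put $F_+=F+I/t$.

**Lemma 4.** *There is a $\Gamma\lesssim1$ such that, in the setting of Lemma 3,*
$$\nu(\mathcal S(N))\le\tfrac12\nu(Y),\qquad|\mathcal U(N)|_{F_+}\lesssim t^{-1/2}\|N\|_{(p)},$$
$$\mathbb E\|f^{1/2}\mathcal S(N)f^{1/2}\|_F^2\le\tfrac14\,\mathbb E\|f^{1/2}Yf^{1/2}\|_F^2 .$$

*Proof.* Since $\gamma\ge1/n$, the sum $\mathcal S(N)$ has at most $(\ell+1)^2$ terms. A term $Y'=f^+P_\delta NP_{\delta'}f^+$ satisfies
$$\|Y'\|\le\frac{4\|N\|}\gamma,\qquad\|f^{1/2}Y'f^{1/2}\|^2\le\frac{4\|N\|^2}\gamma,\qquad\rho_{Y'}(a)\le\frac2\gamma\|N^T\xi_a\|^2,$$
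where $\xi_a=\sqrt\delta\,f^+P_\delta x_a$. These vectors meet the conditions of Lemma 3, because $\delta f^+P_\delta\preceq2I$. The transpose of $Y'$ is treated in the same way. Thus $\nu(\mathcal S(N))^2\lesssim\nu(Y)^2/\Gamma$.

The terms are orthogonal in the Frobenius inner product, so $\|f^{1/2}\mathcal S(N)f^{1/2}\|_F^2\le4\|N\|_F^2/\gamma$. By (9), its mean is $\lesssim\mathbb E\|f^{1/2}Yf^{1/2}\|_F^2/\Gamma$. The implied factors do not depend on $\Gamma$, so a large enough $\Gamma=c\ell^c$ gives both contractions.

Finally, with $P_{<u}=\sum_{\delta<u}P_\delta$,
$$\mathcal U(N)=P_{<\gamma}NP+\sum_{\delta\ge\gamma}P_\delta NP_{<\gamma/\delta}.$$
There are at most $\ell+2$ terms. In each, the norms of $F_+$ on the left and right subspaces have product at most $4\gamma$, since $1/t\le\gamma$. Hence $|\mathcal U(N)|_{F_+}\le2(\ell+2)\sqrt\gamma\,\|N\|_{(p)}$. □

### C.3. Constructing the Core

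**Lemma 5.** *Let $t\ge6\ell^2$, and let $Q$ be a fixed orthogonal projector that commutes with $F$ and satisfies $FQ\succeq Q/K$. With probability at least $1-3n^{-3}$, some attainable $R$ has*
$$|Q-R|_{F_+}\lesssim h^{1/p}K^{-\theta}.$$
*For $p=2$, the right side may be replaced by $\sqrt{\operatorname{rank}(Q)/t}$.*

*Proof.* We approximate $QP$ and $Q\Pi$ separately.

Start from $Y_1=(f^+)^2QP$, so that $fY_1f=QP$. We have $\|Y_1\|\le K^2$, $\|f^{1/2}Y_1f^{1/2}\|\le K$ and $\rho_{Y_1}(a)\le K^3$. As $1\le K\le\sqrt t$, it follows that $\nu(Y_1)^2\le4K^3/t$. For $j=1,\dots,\ell$, take a fresh batch and set
$$R_j=\frac1b\sum_sL_sY_jL_s'^T,\qquad N_j=fY_jf-R_j,\qquad Y_{j+1}=\mathcal S(N_j).$$
Telescoping gives
$$QP-\sum_{j=1}^\ell R_j=\sum_{j<\ell}\mathcal U(N_j)+N_\ell .$$
By (9), Lemma 4 and property 4 of Lemma 1,
$$\mathbb E\|N_j\|_{(p)}\lesssim2^{-j}h^{1/p}\sqrt{K^3/t}.$$
Also $|N_\ell|_{F_+}\le2\|N_\ell\|_{(p)}$ and $2^{-\ell}\le t^{-1/2}$. Therefore
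$$\mathbb E\Big|QP-\sum_{j=1}^\ell R_j\Big|_{F_+}\lesssim h^{1/p}K^{3/2}/t=h^{1/p}K^{-\theta}.$$
For $p=2$ we have $K^2=t$, so $\|f^{1/2}Y_1f^{1/2}\|_F^2\le t\operatorname{rank}Q$. The Frobenius contraction then gives $\mathbb E\|N_j\|_F\lesssim2^{-j}\sqrt{\operatorname{rank}Q}$, and with it the alternative bound.

For $Q_1=Q\Pi$, take one more batch. In each of its blocks put $\Delta=T(B-F)w^{-1}Q_1$, and define $\Delta'$ likewise from $B'$. On a good block,
$$Q_1+\Delta=(I-T)Q_1+TBw^{-1}Q_1$$
has range in the span of the block. Let $R_0$ be the batch average of $(Q_1+\Delta)(Q_1+\Delta')^T$. Then $w^{1/2}(R_0-Q_1)w^{1/2}$ is an average of independent copies of
$$w^{1/2}\left(\Delta+\Delta'^T+\Delta\Delta'^T\right)w^{1/2}.$$
This matrix has mean zero and rank at most $3\operatorname{rank}Q_1$. Its norm is at most $24\beta^2$, because $w^{1/2}\Delta=\Delta$ and $\|\Delta w^{1/2}\|\le4\beta$ by (5). So the average has mean squared spectral norm $\lesssim1/t$ by Proposition 3, and mean squared Frobenius norm $\lesssim\operatorname{rank}(Q_1)/t$ by independence. Since $F_+\preceq2w$, Lemma 1 gives
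$$\mathbb E|Q_1-R_0|_{F_+}\lesssim(\operatorname{rank}Q_1)^{1/p}\,t^{-1/2}.$$
This is within both claimed bounds, as $\operatorname{rank}Q_1\le\min\{h,\operatorname{rank}Q\}$ and $K^\theta\le\sqrt t$.

By Markov's inequality, $R=\sum_{j=0}^\ell R_j$ meets the required bound with probability at least $1/2$. There are enough batches for $3\ell$ independent attempts, and all fail with probability at most $n^{-3}$. With probability at least $1-2n^{-3}$ every block is good, and then every attempt is attainable. □

**Proof of Theorem 1:**

Let $\hat P$ be the orthogonal projector onto the range of $H$, and put $\hat\Sigma=(HH^T+\eta\hat P)/m$. Then $\operatorname{Tr}\hat\Sigma\le1+\eta$. When the whole sample satisfies (3),
$$\hat\Sigma\preceq2\Sigma+\frac{2\eta}mI,\qquad\hat P\Sigma\hat P\preceq2\hat\Sigma,\qquad\|(I-\hat P)\Sigma(I-\hat P)\|\le\frac\eta m .\tag{14}$$

We first show that some attainable $R$ has
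$$|I-R|_{\hat\Sigma}\lesssim(rK)^{-\theta}.\tag{15}$$
If $t\ge6\ell^2$, apply Lemma 5 to the spectral projector $Q$ of $F$ for the eigenvalues above $1/K$. By (14), $\hat\Sigma\preceq2\eta F_+/h$, so $|Q-R|_{\hat\Sigma}\lesssim(hK)^{-\theta}$. Also $\|(I-Q)\hat\Sigma(I-Q)\|\lesssim1/(hK)$, so property 3 of Lemma 1 gives the same bound for $|I-Q|_{\hat\Sigma}$. As $r\lesssim h$, (15) follows.

If $t<6\ell^2$, then $K\lesssim1$. Let $R$ be the orthogonal projector onto the span of the first block. By (3) for that block, $\|(I-R)\Sigma(I-R)\|\le\eta/r$. Now (14) and property 3 give (15).

Next, write $H=UW^{1/2}$, where $UU^T=\hat P$ and $U^TU=WW^+$. Then $\hat\Sigma^{1/2}H=UV/\sqrt m$, and so
$$|I-HMH^T|_{\hat\Sigma}=\frac1m\|W+\eta WW^+-VMV\|_{(p)} .$$
This differs from $1/m$ times the objective of step 4 by at most $\eta m^{-\theta}$. Since $m\ge rK$, the matrix $\hat R=HMH^T$ given by the algorithm also satisfies (15).

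Finally, $\hat R=\hat P\hat R\hat P$. By Lemma 1 and (14),
$$|I-\hat R|_\Sigma\le|I-\hat P|_\Sigma+|I-\hat R|_{\hat P\Sigma\hat P}\le(\eta/m)^\theta+2|I-\hat R|_{\hat\Sigma}\lesssim(rK)^{-\theta}.$$
The result follows from (4). The failure probability is at most $3n^{-3}+4n^{-4}\le n^{-2}$. □

**Proof of Theorem 2:**

Take $p=2$, so that $K=\sqrt t$. Let $Q$ project onto those of the leading $k$ eigenvectors of $F$ whose eigenvalues exceed $1/K$. Then
$$|I-Q|_\Sigma\le\frac{\|G-G_k\|_F}n+\frac{\sqrt k}{h\sqrt t}.$$
Lemma 5 gives an attainable $R$ with $|Q-R|_\Sigma\le|Q-R|_{F_+}/h\lesssim\sqrt k/(h\sqrt t)$. Combine these with (4) and $r\lesssim h$. □

## D. Proofs of the Results in Section 4

**Proof of Theorem 3:**

The hard matrix has eigenvalues on three scales. Reproducing the middle scale forces the core to be large, and a large sparse core creates error between the other two scales.

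Let $d_1=\kappa r$, $d_2=\lceil\kappa rK\rceil$ and $d_3=\kappa m$, and assume $n\ge4\kappa m$. From disjoint sets of columns of a uniformly random orthogonal matrix, form projectors $\Pi_1,\Pi_+,\Pi_-,\Pi_3$ of ranks $d_1,d_2,d_2,d_3$. Put $J=\Pi_+-\Pi_-$. By Proposition 5, we can fix a realization with two properties.

- The four projectors satisfy (2) with $\varepsilon=1/4$ on unit vectors of sparsity $r,1,1,m$, respectively.
- $\Pi_+$ and $\Pi_-$ satisfy (2) with $\varepsilon=\sqrt{\kappa/d_2}$ on all vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i\ne j$. By polarization, $\max_{i,j}|J_{ij}|\le2\sqrt{\kappa d_2}/n$.

Set
$$G=\frac n{d_1}\Pi_1+\frac n{d_2}(\Pi_++2\Pi_-)+\frac n{d_3}\Pi_3 .$$
Its diagonal entries are below 7, so normalizing it costs only a factor 7.

Pad $M$ with zeros to order $n$, so that the error is $E=G-GMG$. The rows of $M$ are $r$-sparse and the columns of $M\Pi_1$ are $m$-sparse. Hence
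$$\|\Pi_3M\Pi_1\|_F\ge\frac{3\sqrt{d_1d_3}}{4n}\|M\|_F .$$
On the other hand, $\Pi_3E\Pi_1=-\frac{n^2}{d_1d_3}\Pi_3M\Pi_1$ has rank at most $d_1$. Its Frobenius norm is therefore at most $d_1^{1/2-1/p}\|E\|_{(p)}$, and
$$\|M\|_F\le\frac{4\sqrt{d_3}}{3n}\,d_1^\theta\,\|E\|_{(p)} .\tag{16}$$

Direct calculation gives
$$\frac n2=\operatorname{Tr}\big((\Pi_+-\tfrac14\Pi_-)E\big)+\frac{n^2}{d_2^2}\operatorname{Tr}(JM).$$
The first term is at most $2d_2^\theta\|E\|_{(p)}$ by Hölder's inequality. Since $M$ has at most $mr$ nonzeros, $|\operatorname{Tr}(JM)|\le\frac2n\sqrt{\kappa d_2mr}\,\|M\|_F$. By (16), the second term is at most
$$\frac83\,\frac{\sqrt{\kappa mrd_3}}{d_2^{3/2}}\,d_1^\theta\|E\|_{(p)}\le\frac{3t}{K^{3/2}}\,d_1^\theta\|E\|_{(p)}=3(Kd_1)^\theta\|E\|_{(p)}\le3d_2^\theta\|E\|_{(p)} .$$
Thus $\|E\|_{(p)}\ge n/(10d_2^\theta)$, and $d_2\le2\kappa rK$. □

**Proof of Proposition 1:**

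Let $D=2\kappa r\le n$. We construct $G_0$ of order $D$, and obtain $G$ by repeating each index $\lfloor n/D\rfloor$ times and padding with zeros. Merging copies turns any core into a matrix $M_0$ of order $D$, with
$$\|G-CMC^T\|_{(p)}=\lfloor n/D\rfloor\,\|E_0\|_{(p)},\qquad E_0=G_0-G_0M_0G_0 .$$
It suffices to show that $\|E_0\|_{(p)}\gtrsim D^{1/p}$.

*Case 1.* We use restricted isometries to separate a psd matrix from sums of sparse psd matrices, as in Blekherman et al. (2022). By Proposition 5, some projector $\Pi_0$ of rank $D/2$ has $\|\Pi_0v\|^2\ge\frac38\|v\|^2$ for all $r$-sparse $v$. Put
$$G_0=\Pi_0+\tfrac13(I-\Pi_0),\qquad J=\Pi_0-\tfrac38I .$$
The matrix $M_0$ is a sum of terms $vv^T$ with $v$ $r$-sparse, so $\operatorname{Tr}(JM_0)\ge0$. Since $\operatorname{Tr}(JG_0^{-1})=-D/4$,
$$D/4\le D^\theta\|M_0-G_0^{-1}\|_{(p)}\le9D^\theta\|E_0\|_{(p)} .$$

*Case 2.* Let $\mathcal L$ be half the Laplacian of the cycle on $D$ vertices, which is the circulant matrix with symbol $1-\cos\omega$. Put $G_0=\Lambda\mathcal L\Lambda$, where $\Lambda$ is diagonal with entries in $[1/2,1]$.

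Each $W_s$ splits into components, corresponding to the maximal arcs of the cycle sampled by block $s$. Different components depend on disjoint sets of entries of $\Lambda$, and scaling one set scales the eigenvalues of its component. There are finitely many possible samples, so for almost every $\Lambda$ no two components share a nonzero eigenvalue. Fix such a $\Lambda$. Then every $W_{s,k}^+$ splits into the same components.

A given block contains a given arc of $4\ell$ vertices with probability at most $(r/D)^{4\ell}\le n^{-4}$. Thus, with probability at least $1-n^{-2}$, no block contains such an arc. In that event, $M'=\Lambda M_0\Lambda$ has cyclic bandwidth at most $4\ell-2$, whatever the weights are.

Now $\|E_0\|_F\ge\frac14\|\mathcal L-\mathcal LM'\mathcal L\|_F$, and averaging $M'$ over cyclic shifts does not increase the right side. After averaging, the error is circulant with symbol
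$$e(\omega)=(1-\cos\omega)-(1-\cos\omega)^2\varphi(\omega)=\sum_{|j|\le4\ell}\hat e_j\,e^{ij\omega},$$
for a trigonometric polynomial $\varphi$. Since $-\sum_jj^2\hat e_j=e''(0)=1$, the Cauchy–Schwarz inequality gives $\sum_j|\hat e_j|^2\gtrsim1$. As $D>8\ell$, this sum is the squared norm of each row. Hence $\|E_0\|_F\gtrsim\sqrt D$, and
$$\|E_0\|_{(p)}\ge D^{1/p-1/2}\|E_0\|_F\gtrsim D^{1/p}.\qquad\square$$
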